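# How Good a Clock Does a Bandit Need? Dynamically Changing Rewards under Non-Uniform Arrivals

Claude

*Autonomous unpublished manuscript*

## Contents

1. Introduction
2. Motivating Applications
3. Preliminary Work
4. The Dynamic Model
5. Lower Bounds

## 1 Introduction

In a bandit problem an agent repeatedly picks one of several machines, collects a noisy reward from it, and learns nothing about the others. If the expected rewards drift, the agent must also judge when its information has become too old to use. Age can be measured by the time that has passed or by the number of decisions that have been made. Nearly all work on the subject assumes one decision per unit of time, so that the two measures agree.

Sadler (2009) considered a model in which they do not. Machine $i$ has expected reward $f_i(t)$ at time $t\in[0,1]$, and decisions are triggered by a Poisson process with intensity $\lambda(t)$ and expected total $N$. The $f_i$ are Hölder continuous with exponent $\beta\le1$. A weighted margin condition requires that only a fraction $O(\delta^\alpha)$ of the arrivals find two machines unequal but within $\delta$ of each other. When $\lambda/N$ is bounded away from zero, which we call a *floor*, his Theorem 8 gives regret $N^{(1+\beta-\alpha\beta)/(1+2\beta)}$ for $\alpha\le1$, up to logarithms. The policy restarts at the times $1/K,2/K,\dots$, so it relies on a clock that ticks $K$ times. He also proposes, without a regret bound, a policy that only counts plays.

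This raises a question that does not seem to have been asked. *Is the clock needed, and if so, how many ticks must it have?* We suppose that the agent sees the order of the arrivals, but sees their times only after rounding down to a multiple of $1/K$. We find the minimax regret, up to logarithmic factors, for every $K$ and every smoothness $\beta>0$, with and without a floor. The exponents of $N$ in the two extreme cases are as follows. Theorems 4 and 5 give the whole transition between them.

| Arrivals | Exact clock ($K=\infty$) | No clock ($K=1$) |
|---|---|---|
| Floor, $\beta\le1$, $\alpha\beta\le1$ | $\frac{1+\beta-\alpha\beta}{1+2\beta}$ | the same |
| Floor, $\beta>1$, $\alpha\le1$ | $\max\{\frac{1+\beta-\alpha\beta}{1+2\beta},\frac1{2+\alpha}\}$ | $\max\{\frac{1+\beta-\alpha\beta}{1+2\beta},\frac{2-\alpha}{4-\alpha}\}$ |
| No floor, all $\alpha,\beta$ | $\frac{1+\beta}{1+2\beta+\alpha\beta}$ | $\max\{\frac{1+\beta}{1+2\beta+\alpha\beta},\frac12\}$ |

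Under a floor, the omitted values of $\alpha$ do not allow two machines to cross (Sadler, 2009, Proposition 3).

Thus the clock is unnecessary in Sadler's own setting. Under a floor it lowers the exponent exactly when $\alpha<1$ and $\alpha\beta(3-\alpha)>2$. In that range, an agent who knows the reward functions but has no clock does worse, in the worst case, than an agent who has a clock and must learn them. Without a floor, the clock lowers the exponent exactly when $\alpha\beta>1$. The floor itself, which Sadler regarded as harmless, also matters: for $\alpha=\beta=1$, removing it raises the minimax exponent from $1/3$ to $1/2$.

With one decision per unit of time, much is known. Garivier and Moulines (2011) treated abrupt changes, and Besbes et al. (2014) treated a budget of total variation. Combes and Proutiere (2014) studied Lipschitz rewards under a separation condition corresponding to $\alpha=1$, and Krishnamurthy and Gopalan (2021) obtained gap-dependent bounds for Lipschitz rewards. Without a margin condition, the minimax exponent $(1+\beta)/(1+2\beta)$ was attained by Manegueu et al. (2021) for $\beta\le1$, by Jia et al. (2023) for $\beta=2$, and by Suk (2024) for all $\beta$. The last result uses the policy of Suk and Kpotufe (2022), which needs no clock, but whose general guarantee is never below $\sqrt N$.

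An exact clock makes time an observed covariate, and two of our exponents are familiar from that setting. The exponent $(1+\beta-\alpha\beta)/(1+2\beta)$ appears for independent covariates in Rigollet and Zeevi (2010), Perchet and Rigollet (2013), and Hu et al. (2022). The exponent $(1+\beta)/(1+2\beta+\alpha\beta)$ corresponds to the classification rate of Audibert and Tsybakov (2007) for densities with no lower bound. Slivkins (2014) allows exactly observed covariates to arrive in any order when the rewards are Lipschitz. What is new here is the dependence on the clock, including the exponent $(2-\alpha)/(4-\alpha)$, and a policy that attains all of these rates at every smoothness without knowing the intensity.

Chapter 2 illustrates the results. Chapter 3 studies the set on which a smooth function is small. Chapter 4 states the theorems and proves the upper bounds, and Chapter 5 proves the lower bounds.

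## 2 Motivating Applications

### 2.1 Market Learning

A seller chooses among several prices for a stream of numbered orders. There is steady background demand, along with occasional surges. Take $\beta=2$ and $\alpha=1/2$. The minimax regret is about $N^{2/5}$ with exact timestamps and $N^{3/7}$ with none. Timestamps are of no help until $K$ reaches $N^{2/7}$, and they deliver their full benefit only at $K=N^{2/5}$. The clock must therefore be much finer than the usual smoothing window, which has length $N^{-1/5}$.

### 2.2 Treatment Allocation

Patients arrive in outbreaks separated by quiet periods, so there is no floor. Their order is recorded, but their dates are coarsened for privacy. Take $\beta=1$ and $\alpha=2$. The minimax regret is about $\max\{N^{2/5},\sqrt{N/K}\}$. Coarsening is essentially free as long as $N^{1/5}$ distinct dates remain, and it has a polynomial cost below that.

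## 3 Preliminary Work

Fix $\alpha,\beta,C_0>0$, $L\ge1$, $b\in(0,1/2]$ and the number of machines $M\ge2$. Let $\ell=\lceil\beta\rceil-1$. A function $g$ on $[0,1]$ is *Hölder* if
$$|g^{(k)}|\le L\quad(0\le k\le\ell),\qquad |g^{(\ell)}(t)-g^{(\ell)}(u)|\le L|t-u|^{\beta-\ell}.$$
Let $\lambda\ge0$ satisfy $\int_0^1\lambda=N$, and call $\int_S\lambda$ the *mass* of a set $S$. The function $g$ satisfies the *weighted margin condition* if, for every $\delta>0$, the set $\{0<|g|\le\delta\}$ has mass at most $C_0N\delta^\alpha$. There is a *floor* if $\lambda\ge bN$ everywhere.

Throughout, $N$ is large and $\Lambda=\ln N$. Constants may depend on the six parameters fixed above, but never on $N$, $K$, $\lambda$ or the rewards. We write $x\lesssim y$ when $x\le C\Lambda^Cy$ for such a constant $C$. We use two standard inequalities.

**Lemma 1.** *(a) (Hoeffding, 1963) If the $y_m\in[-2,2]$ are independent and the $\theta_m$ are constants, then*
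$$P\Big(\Big|\sum\theta_m(y_m-Ey_m)\Big|>x\Big)\le2\exp\Big(-\frac{x^2}{8\sum\theta_m^2}\Big).$$
*(b) (Bretagnolle and Huber, 1979) For probability measures $P,Q$ and any event $F$, we have $P(F)+Q(F^c)\ge\frac12e^{-\mathrm{KL}(P,Q)}$.*

To a Hölder function we attach a local scale, of the kind used in the decomposition of Fefferman and Phong (1978):
$$\rho(t)=\max_{0\le k\le\ell}\big(|g^{(k)}(t)|/L\big)^{1/(\beta-k)}\in[0,1].$$

**Lemma 2.** *There is $c_0=c_0(\beta)\in(0,1)$ with the following property. Suppose that $\rho(t)=r>0$, that the maximum is attained at $k$, and that $|u-t|\le c_0r$. Then $|g^{(k)}(u)|\ge L(r/2)^{\beta-k}$ and $r/2\le\rho(u)\le2r$.*

**Proof.** For each $j\le\ell$, Taylor's theorem gives
$$|g^{(j)}(u)-g^{(j)}(t)|\le L\sum_{i=1}^{\ell-j}r^{\beta-j-i}|u-t|^i+L|u-t|^{\beta-j}\le(\ell+1)c_0^{\beta-\ell}Lr^{\beta-j}.$$
Choose $c_0$ so that $(\ell+1)c_0^{\beta-\ell}\le1-2^{-(\beta-\ell)}$. Then $|g^{(k)}(u)|\ge2^{-(\beta-\ell)}Lr^{\beta-k}$, and $|g^{(j)}(u)|\le2^{\beta-\ell}Lr^{\beta-j}$ for every $j$. Both claims follow because $\beta-j\ge\beta-\ell$. ∎

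The next lemma limits how often a function can be both small and steep. Define
$$\nu(r)=1+r^{\alpha\beta-1}\ \text{ under a floor},\qquad \nu(r)=1/r\ \text{ otherwise}.$$
For an accuracy $\epsilon\in[1/N,1]$ we always write
$$\eta=\eta(\epsilon)=\epsilon/\Lambda,\qquad h=h(\epsilon)=\eta^{1/\beta}.$$

**Lemma 3.** *Let $g$ be Hölder and satisfy the weighted margin condition, and let $h\le r\le1$. The set $\{|g|\le4\epsilon,\ \rho\ge r\}$ can be covered by $\lesssim\nu(r)$ disjoint intervals of length at most $h$, on each of which $g$ oscillates by at most $\eta$.*

**Proof.** The set $\{\rho\ge r\}$ is covered by the $O(\Lambda)$ sets $\{s/2<\rho\le s\}$ with $s\in[r,1]$ a power of two. Fix $s$. Divide $[0,1]$ into $\lceil2/(c_0s)\rceil$ equal cells, and keep those that meet $\{s/2<\rho\le s\}$. By Lemma 2, each kept cell has an index $k\le\ell$ such that
$$\rho\le2s\quad\text{and}\quad|g^{(k)}|\ge L(s/4)^{\beta-k}\quad\text{throughout the cell}.\tag{1}$$

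There are $O(1/s)$ cells in all. By (1) and Rolle's theorem, all but finitely many points of a kept cell lie in $\{0<|g|\le L(2s)^\beta\}$. Under a floor this set has Lebesgue measure $O(s^{\alpha\beta})$, so only $O(s^{\alpha\beta-1})$ cells are kept. In both cases the number kept is $O(\nu(r))$. It remains to cover the part of one kept cell where $|g|\le4\epsilon$ by $\lesssim1$ suitable intervals.

Suppose first that $L(s/4)^\beta\le4\epsilon$, so that $s=O(\Lambda^{1/\beta}h)$. Cut the cell into $O(\Lambda^{1+1/\beta})$ pieces of length at most $h/\Lambda$. If $\beta\le1$, the oscillation on a piece is at most $L\eta/\Lambda^\beta\le\eta$. If $\beta>1$, then $|g'|\le L(2s)^{\beta-1}$, and the oscillation is $O(\Lambda^{-1/\beta}\eta)$, which is again at most $\eta$.

Suppose instead that $L(s/4)^\beta>4\epsilon$. If $k=0$, there is nothing to cover. If $k\ge1$, the cell splits into at most $k$ intervals on which $g$ is strictly monotone. In each of them the set $\{|g|\le4\epsilon\}$ is an interval $J$. The $k$th finite difference of $g$ across $J$ gives
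$$L(s/4)^{\beta-k}(|J|/k)^k\le2^k\cdot4\epsilon.$$
Since $s$ is at least a constant multiple of $\epsilon^{1/\beta}$, we get $|J|=O(\epsilon^{1/\beta})$. Cut $J$ at the multiples of $h$ and at the points where $g$ is a multiple of $\eta$. This produces $O(\Lambda^{1/\beta}+\Lambda)$ pieces.

Finally, subdividing at all endpoints makes the cover disjoint and increases its size by at most a constant factor. ∎

## 4 The Dynamic Model

Arrivals $t_1<t_2<\cdots$ form a Poisson process on $[0,1]$ with intensity $\lambda$. At the $n$th arrival the agent sees the clock reading
$$\bar t_n=\lfloor Kt_n\rfloor/K,$$
chooses a machine $I_n$, and receives a reward in $[0,1]$ with expectation $f_{I_n}(t_n)$. Given the arrival times, the rewards of the machines at different arrivals are independent. When $K=1$ the reading carries no information. When $K=\infty$ we set $\bar t_n=t_n$ and $1/K=0$.

We assume that each difference $g_{ij}=f_i-f_j$ is Hölder and satisfies the weighted margin condition. The agent may randomize. It knows $N$, $K$ and the class of problems it faces, but not $\lambda$ or the $f_i$. Its regret is
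$$E\sum_n\Big(\max_if_i(t_n)-f_{I_n}(t_n)\Big).$$
Let $R_{\rm floor}(N,K)$ be the minimax regret over all such problems that have a floor, and let $R_{\rm all}(N,K)$ be the minimax regret without that requirement. As usual, the worst problem may depend on $N$ and $K$.

The upper bounds below hold for all $L$ and $C_0$. The lower bounds hold once $L$ and $C_0$ exceed a constant depending on $\alpha$ and $\beta$.

**Theorem 4.** *Suppose that $\alpha\min(\beta,1)\le1$. If $\beta\le1$, let $\Phi=N^{\frac{1+\beta-\alpha\beta}{1+2\beta}}$. If $\beta>1$, let*
$$\Phi=\max\left\{N^{\frac{1+\beta-\alpha\beta}{1+2\beta}},\ \ N^{\frac1{2+\alpha}},\ \ \min\Big(N^{\frac{2-\alpha}{4-\alpha}},\sqrt{N/K^\alpha}\Big)\right\}.$$
*Then $c\,\Phi\le R_{\rm floor}(N,K)\lesssim\Phi$ for every $K$, where $c$ is a positive constant.*

**Theorem 5.** *If $\alpha\beta\le1$, let $\Psi=N^{\frac{1+\beta}{1+2\beta+\alpha\beta}}$. If $\alpha\beta>1$, let*
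$$\Psi=\max\left\{N^{\frac{1+\beta}{1+2\beta+\alpha\beta}},\ \ \sqrt{N/K^{\alpha\beta-1}},\ \ \sqrt{N/K^\alpha}\right\}.$$
*Then $c\,\Psi\le R_{\rm all}(N,K)\lesssim\Psi$ for every $K$, where $c$ is a positive constant.*

### 4.1 A Policy with Two Timers

An informal calculation suggests both the rates and the policy. The margin condition lets a gap of size $\epsilon$ persist for $N\epsilon^\alpha$ arrivals. Confirming its sign takes about $\epsilon^{-2}$ plays and costs $1/\epsilon$. Doing so once every $D$ arrivals costs $N\epsilon^{\alpha-1}/D$ in all, while an unnoticed reversal costs $\epsilon D$. These balance at $\sqrt{N\epsilon^\alpha}$.

A reversal at bounded slope takes time of order $\epsilon$. It can hide between two ticks only if $\epsilon$ is below about $1/K$. Under a floor it also spans about $N\epsilon$ arrivals, so it can hide between two checks only if $\epsilon$ is below about $N^{-1/(4-\alpha)}$. This accounts for the last term of $\Phi$.

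We therefore keep separate data at each accuracy, and discard them when either the clock or the count of arrivals has advanced far enough. Keeping separate samples for successive elimination levels is an idea of Auer (2002), used here in the least squares form of Chu et al. (2011). Rechecking inferior machines at several accuracies appears in Auer et al. (2019).

Fix a target regret $R\in[1,N]$, and define $\epsilon_0$ by $N\epsilon_0^{1+\alpha}=R$. The *levels* are the numbers $\epsilon=1,\frac12,\frac14,\dots$ that are at least $\epsilon_0$. Each level has its own $\eta$ and $h$, and its own block length
$$D=\lceil N\epsilon^{\alpha-1}/R\rceil\le2N\epsilon^{\alpha-1}/R.$$
The inequality holds because $N\epsilon^{\alpha-1}/R\ge\epsilon^{-2}\ge1$. An *epoch* of level $\epsilon$ is a maximal run of arrivals $n$ on which both $\lceil n/D\rceil$ and $\lfloor\bar t_n/h\rfloor$ are constant. Let $x_n$ be the fractional part of $\bar t_n/h$, and let $\phi_n=(1,x_n,\dots,x_n^\ell)^\top$.

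To *compare* machines $i<j$ at arrival $m$, toss a fair coin. On heads, play $i$ and record twice the reward. On tails, play $j$ and record minus twice the reward. The record $y_m$ lies in $[-2,2]$ and has expectation $g_{ij}(t_m)$.

For each level and each pair, the policy keeps a list $S$ of the comparisons made for that level and pair during the current epoch. At arrival $n$ it computes
$$A=I+\sum_{m\in S}\phi_m\phi_m^\top,\qquad\omega^2=\phi_n^\top A^{-1}\phi_n,\qquad\theta_m=\phi_n^\top A^{-1}\phi_m,$$
and the weighted estimate $\hat g_{ij}=-\hat g_{ji}=\sum_{m\in S}\theta_my_m$.

> **Two-Timer Policy**
>
> At each arrival, declare all machines active and start at level $\epsilon=1$.
>
> 1. If some active pair has $\omega>\eta$, compare the first such pair, add the record to its list at this level only, and wait for the next arrival.
> 2. Otherwise, deactivate every $j$ for which some active $i$ has $\hat g_{ij}>\epsilon$. If this would leave no machine active, deactivate none.
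> 3. If this is the last level, play the first active machine. If not, halve $\epsilon$ and return to step 1.

### 4.2 Estimation

Call the arrival times *typical* if there are at most $2N$ of them and, under a floor, consecutive ones are at most $\Lambda^2/N$ apart. A longer wait would leave empty one of at most $2N$ fixed intervals of length $\Lambda^2/(2N)$, and each of these is empty with probability at most $e^{-b\Lambda^2/2}$. Together with the Poisson tail bound, this shows that the arrivals are typical with probability $1-O(N^{-2})$.

The *span* $H$ of an epoch is the smallest closed interval containing its arrival times. Let $B=L\max\{2,(2/c_0)^{\beta-1}\}$. An epoch is *well-behaved* for a difference $g=g_{ij}$ if at least one of the following holds:

- **(A)** $g$ oscillates by at most $B\eta$ on $H$.
- **(B)** $|g(t_n)-g(\bar t_n)|\le B\eta$ for every arrival in the epoch.

Otherwise it is *ill-behaved*. The policy does not know which epochs are which.

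**Lemma 6.** *Every list at level $\epsilon$ has $O(\Lambda/\eta^2)$ entries. Given typical arrival times, with probability $1-O(N^{-2})$, every estimate used in step 2 during an epoch that is well-behaved for its pair satisfies $|\hat g_{ij}-g_{ij}(t_n)|\le\epsilon$.*

**Proof.** Each new entry multiplies $\det A$ by $1+\omega^2>1+\eta^2$. A list with $q$ entries has $\operatorname{tr}A\le(\ell+1)(1+q)$. Hence $(1+\eta^2)^q\le(1+q)^{\ell+1}$. Since $\eta\ge N^{-2}$, this gives $q=O(\Lambda/\eta^2)$.

In a well-behaved epoch there is a vector $a$ with $\|a\|\le(\ell+1)L$ such that $e_m=g(t_m)-a^\top\phi_m$ satisfies $|e_m|\le(B+L)\eta$ for every arrival $m$ of the epoch. In case (A), use a constant polynomial. In case (B), use the Taylor polynomial of $g$ at $h\lfloor\bar t_n/h\rfloor$, whose error at each $\bar t_m$ is at most $Lh^\beta=L\eta$. Since $\sum\theta_m\phi_m=(A-I)A^{-1}\phi_n$, we have
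$$\hat g-g(t_n)=\sum\theta_m\big(y_m-g(t_m)\big)+\sum\theta_me_m-e_n-\phi_n^\top A^{-1}a.\tag{2}$$
In step 2 we have $\sum\theta_m^2\le\omega^2\le\eta^2$. It follows that $\sum|\theta_m|\le\eta\sqrt q=O(\sqrt\Lambda)$. Also $|\phi_n^\top A^{-1}a|\le\eta\|a\|$. The last three terms of (2) are therefore $O(\eta\sqrt\Lambda)$, which is less than $\epsilon/2$.

For the first term, generate in advance an independent potential record for every arrival, level and pair. The arrivals that reach level $\epsilon$, and their active sets, are determined by the arrival times and the records of the larger levels. So are the lists and weights of level $\epsilon$, because step 1 does not look at the values of the records. After conditioning on these data, Lemma 1(a) shows that the first term of (2) exceeds $\epsilon/2$ in absolute value with probability at most $2e^{-\Lambda^2/32}$. A union bound over $O(N\Lambda)$ estimates completes the proof. ∎

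### 4.3 Ill-Behaved Epochs

At level $\epsilon$, define the resolution
$$w=\min(1/K,\ \Lambda^2D/N)\ \text{ under a floor},\qquad w=1/K\ \text{ otherwise}.$$
Under a floor, a block of $D$ typical arrivals lasts at most $\Lambda^2D/N$, so the count serves as a second clock. For a difference $g$, let $U(\epsilon)$ be the number of ill-behaved epochs of level $\epsilon$ that contain an arrival with $|g(t_n)|\le4\epsilon$.

**Lemma 7.** *For typical arrival times:*

1. *$U(\epsilon)\lesssim\nu(h)$.*
2. *If $w<h$ and $\beta\le1$, then $U(\epsilon)=0$.*
3. *If $w<h$ and $\beta>1$, let $r=(\eta/w)^{1/(\beta-1)}\in(h,\infty]$. Then $U(\epsilon)\lesssim\nu(r)$ if $r\le1$, and $U(\epsilon)=0$ if $r>1$.*

**Proof.** Consider an epoch counted by $U(\epsilon)$. Since (A) fails, its span $H$ contains a point where $|g|>L\eta$. It also contains a point where $|g|\le4\epsilon$. By continuity it contains a point $t'$ with $L\eta\le|g(t')|\le4\epsilon$, and then $\rho(t')\ge h$.

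Thus $t'$ lies in one of the intervals given by Lemma 3 with $r=h$. That interval cannot contain $H$, since (A) fails. So $H$ contains one of its endpoints. Different epochs of one level have disjoint spans, and the first claim follows.

If $w=0$, then (B) always holds. Suppose that $0<w<h$. We claim that there are two points, at most $w$ apart and both within $2h$ of $t'$, at which the values of $g$ differ by more than $B\eta$. If $w=1/K$, all the $t_n$ and $\bar t_n$ of the epoch lie in an interval of length $h+w\le2h$, and the failure of (B) supplies the points. Otherwise there is a floor and $|H|\le\Lambda^2D/N=w$, and the failure of (A) supplies them.

For $\beta\le1$ this is impossible, because $Lw^\beta\le L\eta$. For $\beta>1$, the mean value theorem gives a point $u$ with $|u-t'|\le2h$ and $|g'(u)|>B\eta/w$. By the choice of $B$,
$$\rho(u)\ge2r/c_0\ge2h/c_0.$$
Lemma 2 now gives $\rho(t')\ge\rho(u)/2\ge r$. This is impossible if $r>1$. If $r\le1$, repeat the endpoint argument with the cover that Lemma 3 provides for this $r$. ∎

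### 4.4 Regret Bounds

**Proposition 8.** *Suppose that at every level, for every pair and all typical arrival times,*
$$\nu(\epsilon^{1/\beta})/\epsilon\lesssim R\tag{3}$$
*and*
$$N\epsilon^\alpha U(\epsilon)\lesssim R^2.\tag{4}$$
*Then the Two-Timer Policy has regret $\lesssim R$.*

**Proof.** We work on the event that the arrivals are typical and the conclusion of Lemma 6 holds. By the Cauchy–Schwarz inequality, its complement contributes $O(1)$ to the regret.

Fix an arrival. As long as every estimate used is accurate to within its level, a best machine remains active, and the survivors of level $\epsilon$ are within $2\epsilon$ of it. In particular, the machines entering level $\epsilon$ are within $4\epsilon$ of the best. We divide the loss into three parts.

*Spoiled arrivals.* Call an arrival *spoiled at level $\epsilon$* if $\epsilon$ is the largest level at which step 2 is executed while the epoch is ill-behaved for an active pair. That pair has $|g(t_n)|\le4\epsilon$, and the machine eventually played loses at most $4\epsilon$. An epoch has at most $D$ arrivals. Each level and pair therefore contribute at most
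$$4\epsilon D\,U(\epsilon)\le8N\epsilon^\alpha U(\epsilon)/R\lesssim R.$$

*Small losses.* Every loss equals $|g_{ij}(t_n)|$ for some pair. By the weighted margin condition, losses of at most $4\epsilon_0$ contribute $O(N\epsilon_0^{1+\alpha})=O(R)$ in expectation. This includes every unspoiled arrival that passes the last level, since that level is less than $2\epsilon_0$.

*Comparisons.* Each remaining loss lies in $(2\delta,4\delta]$ for some level $\delta$, and is caused by a comparison at some level $\epsilon\ge\delta$. Fix $\delta$, $\epsilon$, and the difference $g$ between a best machine and the one played.

On $\{2\delta<|g|\le4\delta\}$ we have $\rho\ge h(\delta)$. Lemma 3 covers this set by $\lesssim\nu(\delta^{1/\beta})$ disjoint deterministic intervals of length at most $h(\delta)\le h(\epsilon)$. Discard those that miss the set. The others lie in $\{0<|g|\le5\delta\}$, so their total mass is $O(N\delta^\alpha)$.

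On one such interval, $\lfloor\bar t/h(\epsilon)\rfloor$ takes at most three values. Indeed, if $1/K\le h(\epsilon)$ the readings vary by at most $2h(\epsilon)$, and otherwise there are at most two readings. An interval with $n'$ arrivals therefore meets at most $n'/D(\epsilon)+4$ epochs of level $\epsilon$. By Lemma 6, each epoch contains $\lesssim\epsilon^{-2}$ comparisons at that level. The expected loss is
$$\lesssim\frac{\delta}{\epsilon^2}\left(\frac{N\delta^\alpha}{D(\epsilon)}+\nu(\delta^{1/\beta})\right)\le R\Big(\frac\delta\epsilon\Big)^{1+\alpha}+\frac{\nu(\delta^{1/\beta})}{\delta}\lesssim R.$$
There are $O(\Lambda)$ levels and $O(1)$ pairs, so the proposition follows. ∎

**Proof of the upper bound in Theorem 4.** Take $R=\Phi$. The inequality $R\ge N^{(1+\beta-\alpha\beta)/(1+2\beta)}$ is equivalent to $N\epsilon_0^{2+1/\beta}\ge1$, and hence to
$$\epsilon_0^{\alpha-1-1/\beta}\le R.\tag{5}$$
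We also have $1/\epsilon_0\le R$. This follows from (5) if $\beta\le1$, and from $R\ge N^{1/(2+\alpha)}$ if $\beta>1$. The exponent in (5) is negative, so (3) holds at every level.

To check (4), suppose first that $w\ge h$. Then $\epsilon^{1/\beta}\lesssim D/N\lesssim\epsilon^{\alpha-1}/R$. Together with (5), this gives $\epsilon\lesssim\epsilon_0$. By Lemma 7 and (3),
$$N\epsilon^\alpha U(\epsilon)\lesssim N\epsilon^{1+\alpha}\cdot\nu(\epsilon^{1/\beta})/\epsilon\lesssim R^2.$$

Now suppose that $w<h$. By Lemma 7 we may assume that $\beta>1$, so that $\alpha\le1$, and that $r\le1$. The definition of $r$ gives
$$K\epsilon\lesssim r^{\beta-1}\le1,\qquad R\epsilon^{2-\alpha}\lesssim r^{\beta-1}\le1.\tag{6}$$
We must bound $N\epsilon^\alpha(1+r^{\alpha\beta-1})$. By (6) and the last term of $\Phi$,
$$N\epsilon^\alpha\lesssim\min\big(NK^{-\alpha},\ NR^{-\alpha/(2-\alpha)}\big)\le R^2.$$
This suffices if $\alpha\beta\ge1$. For $\alpha\beta<1$ there are two cases.

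*Case 1: $R\ge N^{(2-\alpha)/(4-\alpha)}$.* Let $\epsilon_1=R^{-1/(2-\alpha)}$. By (6), we have $\epsilon_0\le\epsilon\lesssim\epsilon_1$ and
$$N\epsilon^\alpha r^{\alpha\beta-1}\lesssim F(\epsilon):=N\epsilon^\alpha\big(R\epsilon^{2-\alpha}\big)^{\frac{\alpha\beta-1}{\beta-1}}.$$
Since $F$ is a multiple of a power of $\epsilon$, it is enough to evaluate it at $\epsilon_0$ and $\epsilon_1$. We have $F(\epsilon_1)=NR^{-\alpha/(2-\alpha)}\le R^2$. By (5), $R\epsilon_0^{2-\alpha}\ge\epsilon_0^{1-1/\beta}$, and so
$$F(\epsilon_0)\le N\epsilon_0^{2\alpha-1/\beta}=R\,\epsilon_0^{\alpha-1-1/\beta}\le R^2.$$

*Case 2: $R<N^{(2-\alpha)/(4-\alpha)}$.* The definition of $\Phi$ gives $R^2\ge NK^{-\alpha}$ and $\frac{1+\beta-\alpha\beta}{1+2\beta}<\frac{2-\alpha}{4-\alpha}$. The second inequality is equivalent to $\alpha\beta(3-\alpha)>2$. It implies $2\alpha\beta>4/(3-\alpha)\ge1+\alpha$. By (6),
$$N\epsilon^\alpha r^{\alpha\beta-1}\lesssim NK^{-\alpha}r^{2\alpha\beta-\alpha-1}\le R^2.$$
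Proposition 8 now applies. ∎

**Proof of the upper bound in Theorem 5.** Take $R=\Psi$. The first term of $\Psi$ gives $N\epsilon_0^{2+\alpha+1/\beta}\ge1$, that is, $\epsilon_0^{-1-1/\beta}\le R$. This proves (3). If $\alpha\beta\le1$, the first claim of Lemma 7 gives
$$N\epsilon^\alpha U(\epsilon)\lesssim N\epsilon_0^{\alpha-1/\beta}=R\,\epsilon_0^{-1-1/\beta}\le R^2.$$

Let $\alpha\beta>1$. If $h\le1/K$, then $N\epsilon^\alpha U(\epsilon)\lesssim Nh^{\alpha\beta-1}\le NK^{1-\alpha\beta}\le R^2$. If $h>1/K$, then $U(\epsilon)=0$ unless $\beta>1$ and $1/K<r\le1$. In that case $\epsilon\lesssim r^{\beta-1}/K$, and
$$N\epsilon^\alpha U(\epsilon)\lesssim NK^{-\alpha}r^{\alpha\beta-\alpha-1}\le N\max\big(K^{-\alpha},K^{1-\alpha\beta}\big)\le R^2.$$
This proves (4), and Proposition 8 applies. ∎

## 5 Lower Bounds

In all of our examples the rewards are Bernoulli. Machine 2 has expectation $\frac12+g(t)$ with $|g|\le\frac13$, and every other machine has expectation $\frac12$. For means $p,q\in[\frac16,\frac56]$, the Kullback–Leibler divergence between the two Bernoulli laws is at most $8(p-q)^2$. By the chain rule, the divergence between two laws of the history is the expected sum of these divergences over the plays of machine 2.

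### 5.1 Unknown Rewards

The terms that do not involve the clock come from the usual hypercube argument, as in Audibert and Tsybakov (2007) and Rigollet and Zeevi (2010).

**Lemma 9.** *Fix $\lambda$, a small $\epsilon>0$, disjoint intervals $J_1,\dots,J_m$, and subintervals $J_i'\subseteq J_i$. Suppose that each $J_i$ has mass at most $2\epsilon^{-2}$ and each $J_i'$ has mass at least $\epsilon^{-2}/2$. Let $g_\sigma$, $\sigma\in\{\pm1\}^m$, satisfy $|g_\sigma|\le2\epsilon$ on $J_i$ and $\sigma_ig_\sigma\ge c\epsilon$ on $J_i'$. Suppose that changing $\sigma_i$ does not change $g_\sigma$ to the left of $J_i$. Then every policy, for every $K$, has regret at least $c'm/\epsilon$ for some $\sigma$, where $c'>0$ depends only on $c$.*

**Proof.** Choose $\sigma$ uniformly and fix $i$. With probability at least $\frac12$, there are at most $4\epsilon^{-2}$ arrivals in $J_i$ and at least $\epsilon^{-2}/4$ in $J_i'$. Condition on such arrival times and on the other signs. The two laws of the history up to the end of $J_i$ have divergence at most $4\epsilon^{-2}\cdot8(4\epsilon)^2=512$. By Lemma 1(b), at each arrival in $J_i'$ the policy errs with probability bounded below by an absolute constant, on average over $\sigma_i$. Each error costs at least $c\epsilon$. Sum over the arrivals and over $i$. ∎

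Let $\psi(x)=(4x(1-x))^\beta$ on $[0,1]$, extended by zero. Take adjacent intervals $J_i$ of length $s=\epsilon^{1/\beta}$, starting at $0$, and let $J_i'$ be the middle half of $J_i$. The functions
$$g_\sigma(t)=\epsilon\sum_{i=1}^m\sigma_i\,\psi(t/s-i+1)$$
are Hölder with a constant depending only on $\beta$. They are used in the first two of the following examples.

**Floor, $\alpha\beta\le1$.** Take $\lambda\equiv N$, $\epsilon=N^{-\beta/(1+2\beta)}$ and $m=\lfloor\epsilon^\alpha/s\rfloor\ge1$. Each $J_i$ has mass $\epsilon^{-2}$. The set $\{0<|g_\sigma|\le\delta\}$ has length at most $ms\min(1,\delta/\epsilon)^{1/\beta}\le\delta^\alpha$. Lemma 9 gives the first term of $\Phi$. When $\alpha\beta>1$, that term is smaller than $N^{1/(2+\alpha)}$.

**No floor.** Take $\epsilon=N^{-\beta/(1+2\beta+\alpha\beta)}$ and $m=\lfloor1/(2s)\rfloor$. Spread mass $\epsilon^{-2}$ over each $J_i'$, where $|g_\sigma|\ge(3/4)^\beta\epsilon$. These masses total at most $N\epsilon^\alpha$. Spread the remainder over $(\frac12,1]$, where $g_\sigma=0$. The weighted margin condition holds, and Lemma 9 gives the first term of $\Psi$.

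**Floor, $\alpha\le1$.** Take $\epsilon=N^{-1/(2+\alpha)}$, $m=1$, $J_1=J_1'=[0,\epsilon]$ and $g_\sigma(t)=\sigma\epsilon+t/4$. Spread mass $\epsilon^{-2}=N\epsilon^\alpha$ over $J_1$, where $\sigma g_\sigma\ge3\epsilon/4$. Spread the remainder uniformly over $[0,1]$. The uniform part provides the floor, adds at most $N\epsilon\le\epsilon^{-2}$ to the mass of $J_1$, and gives $\{|g_\sigma|\le\delta\}$ mass at most $N\min(1,8\delta)$. Lemma 9 gives the term $N^{1/(2+\alpha)}$.

### 5.2 Unknown Arrival Times

For the remaining terms we reveal the reward functions and hide only the intensity. The agent meets a burst of unknown size just before a crossing, and a second burst just after it. We adapt the change point argument of Garivier and Moulines (2011).

Here $K$ is finite, and we describe a burst as a point mass of the intensity located strictly between two ticks. This is only a convenience. Replace each point mass by a uniform density on an interval of length $\tau$. For fixed $N$ and $K$, as $\tau\to0$, the two models can be coupled so that all readings and rewards agree with probability tending to one, while the expected rewards converge. The regrets therefore converge, uniformly over policies and over the sizes of the bursts. For small $\tau$, the margin constant grows by a factor of at most $2^\alpha$.

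**Lemma 10.** *There are absolute constants $c,C_1>0$ with the following property. Let $u<v$ lie strictly between the same two ticks. Suppose that $g(u)=-\epsilon$, $g(v)=\epsilon$, and $|g|\le\epsilon$ on $[u,v]$. Let $\mu\epsilon^2\ge C_1$. Place mass $\xi$ at $u$ and mass $2\mu-\xi$ at $v$, where $\xi$ is uniform on $[0,\mu]$ and independent of the rest of the intensity. Suppose that $(u,v)$ has mass at most $\sqrt\mu/(2\epsilon)$. Then every policy, even one that knows $g$, has expected regret at least $c\sqrt\mu$ during $[u,v]$.*

**Proof.** Condition on the history before time $u$, which is independent of $\xi$, and number the subsequent arrivals $1,2,\dots$. Let
$$T=\lfloor\mu/4\rfloor,\qquad d=\lceil\sqrt\mu/\epsilon\rceil.$$
For large $C_1$ we have $T\ge\mu/5$ and $T\ge6d$. The number $Z$ of arrivals at $u$ satisfies
$$P(Z=k)=\frac1\mu\int_0^\mu\frac{e^{-x}x^k}{k!}\,dx=\frac{P(\mathrm{Poisson}(\mu)>k)}{\mu}\ge\frac1{2\mu}\qquad(0\le k\le\mu/2).\tag{7}$$

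Let $P_0$ be the law of the first $T$ plays when they all take place at $u$, and let $X$ count the plays of machine 2 among them. By (7), $P(Z\ge T)\ge\frac18$. If $E_0X\ge d$, the regret is at least $\epsilon d/8$, and we are done.

Suppose that $E_0X<d$. For $0\le k\le T-3d$, let $X_k$ count the plays of machine 2 at arrivals $k+1,\dots,k+3d$. There are at least $T/2$ such indices, and $\sum_kE_0X_k\le3d^2$. At least $T/4$ of them therefore satisfy
$$E_0X_k\le12d^2/T\le240/\epsilon^2.\tag{8}$$
By (7), $Z$ is one of these indices with probability at least $1/40$.

Given $Z=k$, with probability at least $\frac14$ there are at most $d$ arrivals in $(u,v)$ and at least $3d$ at $v$. This follows from Markov's inequality for the first count, and from the fact that the mass at $v$ is at least $\mu$ for the second. Condition on such arrival times, and let $P_1$ be the law of the first $k+3d$ plays.

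The clock readings are the same under $P_0$ and $P_1$. The reward laws agree for the first $k$ plays, and afterwards their means differ by at most $2\epsilon$. By (8), the divergence over these plays satisfies
$$\mathrm{KL}(P_0,P_1)\le32\epsilon^2E_0X_k\le7680.$$
Also $P_0(X_k\ge d)\le240/(\epsilon^2d)\le240/\sqrt{C_1}$. For large $C_1$, Lemma 1(b) bounds $P_1(X_k<d)$ below by a positive absolute constant.

At least $2d$ of the $3d$ arrivals counted by $X_k$ take place at $v$. So when $X_k<d$, the policy makes at least $d$ errors there, and they cost at least $\epsilon d\ge\sqrt\mu$. ∎

**Proof of the lower bound in Theorem 4.** Only the last term of $\Phi$ remains, so let $\alpha\le1$ and $K<\infty$. Set
$$t_0=\frac1{2K},\qquad g(t)=\frac{t-t_0}4,\qquad\epsilon=\frac1{16}\min\Big(N^{-\frac1{4-\alpha}},\frac1K\Big),\qquad\mu=\frac{N\epsilon^\alpha}4.$$
Place the two bursts of Lemma 10 at $u=t_0-4\epsilon$ and $v=t_0+4\epsilon$. Spread the remaining mass $N-2\mu\ge N/2$ uniformly over $[0,1]$. This provides the floor. The weighted margin condition holds because $\alpha\le1$ and the bursts have total mass $N\epsilon^\alpha/2$.

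The mass of $(u,v)$ is at most $8N\epsilon$. This is at most $\sqrt\mu/(2\epsilon)$, because $N\epsilon^{4-\alpha}\le16^{-3}$. If $\mu\epsilon^2\ge C_1$, Lemma 10 gives regret at least $c\sqrt\mu$ for some value of $\xi$, and $\sqrt\mu$ is within a constant factor of
$$\min\Big(N^{\frac{2-\alpha}{4-\alpha}},\sqrt{N/K^\alpha}\Big).$$
If $\mu\epsilon^2<C_1$, then $\sqrt\mu=O(N^{1/(2+\alpha)})$, and the bound follows from Section 5.1. ∎

For $K=1$, the rewards in this example are fixed straight lines, and they are known to the agent. With an exact clock its regret would be zero. Without one it is at least a constant times $N^{(2-\alpha)/(4-\alpha)}$. This justifies the comparison made in the introduction.

**Proof of the lower bound in Theorem 5.** Let $\alpha\beta>1$ and $K<\infty$. For the term $\sqrt{N/K^\alpha}$, use the preceding example with $\epsilon=1/(16K)$, but spread the remaining mass over $[\frac34,1]$, where $g\ge\frac1{16}$. The weighted margin condition now holds for every $\alpha$, and $(u,v)$ has no mass. Lemma 10 gives the bound if $\mu\epsilon^2\ge C_1$. Otherwise $\sqrt\mu=O(N^{1/(2+\alpha)})$, which is dominated by the first term of $\Psi$.

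For the other term, fix an infinitely differentiable $\chi$, supported in $(0,\frac34)$, with $|\chi|\le1$, $\chi(\frac14)=-1$ and $\chi(\frac12)=1$. Set
$$\epsilon=\frac{K^{-\beta}}4,\qquad g(t)=\epsilon\sum_{i=0}^{K-1}\chi(Kt-i),\qquad\mu=\frac{N\epsilon^\alpha}{4K}.$$
The function $g$ is Hölder with a constant depending only on $\beta$. For each $i$, place an independent pair of bursts at $(i+\frac14)/K$ and $(i+\frac12)/K$. Their total mass is $N\epsilon^\alpha/2$. Spread the remainder over $[1-\frac1{4K},1]$, where $g=0$.

If $\mu\epsilon^2\ge C_1$, Lemma 10 gives regret at least $cK\sqrt\mu$, which is a constant multiple of $\sqrt{N/K^{\alpha\beta-1}}$. Otherwise $K$ is at least a constant multiple of $N^{1/(1+2\beta+\alpha\beta)}$, and this term is dominated by the first term of $\Psi$. ∎

### 5.3 Logarithmic Factors

We have not determined the best powers of the logarithm in Theorems 4 and 5. They cannot always be removed.

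**Proposition 11.** *If $\alpha\beta=1$ and $L,C_0$ are large enough, then $R_{\rm all}(N,1)\ge c\sqrt{N\ln N}$, whereas $\Psi=\sqrt N$.*

**Proof.** Let $Q=\lfloor c_1\ln N\rfloor$ for a small constant $c_1$. For $Q<j\le2Q$, set
$$\epsilon_j=2^{-j\beta}/4,\qquad m_j=\lfloor2^j/(2Q)\rfloor,\qquad\mu_j=N\epsilon_j^\alpha/m_j.$$
Build $g$ from $m_j$ translates of $\epsilon_j\chi(2^jt)$ for each $j$, placed on disjoint intervals of length $2^{-j}$. These fit in $[0,\frac12]$, and $g$ is Hölder. Give each translate an independent pair of bursts with parameter $\mu_j$, and spread the remaining mass over $(\frac12,1]$.

The bursts with index $j$ have total mass $2N\epsilon_j^\alpha$, so the weighted margin condition follows by summing a geometric series. For small $c_1$, every $\mu_j\epsilon_j^2$ exceeds $C_1$. Since $\epsilon_j^\alpha=4^{-\alpha}2^{-j}$, Lemma 10 gives regret at least
$$c\sum_jm_j\sqrt{\mu_j}=c\sum_j\sqrt{Nm_j\epsilon_j^\alpha}\ge c'\sqrt{NQ}.\qquad∎$$
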